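# Estimating von Neumann Entropy over Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the space needed to approximate the von Neumann entropy of an insert-only stream of $N$-dimensional vectors, given in arbitrary order, with polynomially bounded length and entries. For every constant $\alpha>1$, a factor-$\alpha$ approximation takes $N^{1/\alpha\pm o(1)}$ bits. One pass achieves this bound, and $N^{o(1)}$ passes do no better. We also give a one-pass algorithm with additive error $\ln\ln N+O(1)$ that uses $O(N\log^2N)$ bits.

## 1 Introduction

In many monitoring tasks the arriving records are vectors, such as traffic profiles, readings of a sensor array, or embeddings of documents. Two such records are almost never equal, so their frequency distribution carries little information. Regularity appears instead as concentration near a subspace that is not known in advance. The covariance matrix would reveal it, but its size is quadratic in the dimension.

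A *vector stream* is a sequence $a_1,\dots,a_n\in\mathbb Z^N$, not all zero, regarded as the rows of a matrix $A$. Throughout the paper, vectors are inserted and never deleted, the coordinates of a vector arrive consecutively, and $n$ and the entries are bounded by a fixed polynomial in $N$. The stream and its order are arbitrary, but do not depend on the algorithm's random bits. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\sum_t a_ta_t^{\top}$. We call $m=\sum_i\lambda_i$ the *mass* of the stream and $m^{res}(k)=\sum_{i>k}\lambda_i$ its $k$-th *residual*.

The von Neumann entropy of the stream is
$$H=\sum_{i:\lambda_i>0}\frac{\lambda_i}{m}\ln\frac{m}{\lambda_i}.$$
If every $a_t$ is a standard basis vector, the $\lambda_i$ are item frequencies and $H$ is the entropy studied by Bhuvanagiri and Ganguly [4]. In general, $H$ is also called the SVD entropy [2]. For unit vectors, $e^H$ is the Vendi score [10], a measure of the diversity of a data set. An *$\alpha$-approximation* is a number $\hat H$ with $H/\alpha\le\hat H\le H$.

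*Prior Work.* For streams of items, [11] obtains a factor $\alpha$ in roughly $N^{1/\alpha}$ space. The hierarchical sampling algorithm of [4] reduces the space to polylogarithmic, and [8, 12] sharpen that bound. These algorithms hash or sample items by name. In a vector stream the role of the items is played by the eigenvectors, which are determined only when the stream ends.

For vector streams, the first $k$ residuals can be estimated to small relative error in about $k^2$ words [3, 9], which is optimal for bilinear sketches [17]. With Lemma 6 below, this gives an $\alpha$-approximation in $N^{2/\alpha+o(1)}$ space. We know of no better earlier bound. The algorithms of [16] for general spectra access the matrix repeatedly. The row-order algorithms of [6, 7] assume sparsity, and that of [20] concerns the top eigenvector.

A near-linear lower bound for SVD entropy appears in [18]. Its hard instances consist of blocks of constant size and have entropy $\ln N\pm O(1)$, so it does not apply to any factor $\alpha>1$. For Schatten norms of non-even order, linear sketches are known to need $N^{2-o(1)}$ measurements [23].

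*Contributions.* We show that the exponent $1/\alpha$, which [4] removed for items, is the true exponent for vectors.

**Theorem 1.** *Fix constants $\alpha>1$ and $\delta>0$.*

*(a) There is a one-pass algorithm for insert-only vector streams that returns an $\alpha$-approximation of $H$ with probability at least $2/3$ using $O(N^{1/\alpha+\delta})$ bits.*

*(b) For large $N$, every algorithm that returns an $\alpha$-approximation with probability at least $2/3$ using $P$ passes and $s$ bits has $Ps\ge N^{1/\alpha-\delta}$. This holds already for streams of at most $N$ vectors with entries bounded by $N^3$.*

In particular, no constant factor is achievable in $N^{o(1)}$ space and passes. With nearly linear space, the error becomes additive.

**Theorem 2.** *There is a one-pass algorithm for insert-only vector streams that uses $O(N\log^2N)$ bits and $O(\log N)$ arithmetic operations per non-zero entry, and returns $\hat H$ such that $H-\ln(1+H)-7\le\hat H\le H+7$ with probability at least $9/10$.*

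Both algorithms rest on a sketch that measures the mass outside the top $k$ eigenvectors while updating only one vector. It also yields the following counterpart of the residual estimator of [4].

**Theorem 3.** *For $1\le k\le N$ and $1/N\le\epsilon\le1$, there is a one-pass algorithm for insert-only vector streams that uses $O(k\epsilon^{-4}\log^3N)$ bits and, with probability at least $2/3$, returns $\hat m$ such that*
$$m^{res}(\lceil 8k/\epsilon\rceil)-\epsilon m\le\hat m\le m^{res}(k)+\epsilon m .$$

This guarantee is weaker than that of [3, 9], but the space is linear in $k$. Theorem 4 shows that $k^{1-o(1)}$ bits are necessary, even if $8k/\epsilon$ is relaxed to any fixed power of $k$.

*Organization.* Section 2 presents the sketch. Section 3 uses it to estimate entropy. Section 4 proves the lower bound.

## 2 The filter sketch

The sketch has a threshold $\tau>0$ as its parameter. Roughly speaking, it estimates the mass in the eigenvalues below $\tau$.

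*Preliminaries.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $h(x)=x\ln(1/x)$. For a positive semidefinite matrix $X$, define
$$\mathrm{cap}_X(\tau)=\sum_i\min(\lambda_i(X),\tau)=\min_{\Pi}\big(\tau\operatorname{rank}\Pi+\operatorname{tr}(I-\Pi)X\big).\tag{1}$$
The minimum is over orthogonal projections. It is attained by the projection on the eigenvectors with eigenvalue above $\tau$. If $\operatorname{tr}X\le1$, integrating each term gives
$$\int_0^1\mathrm{cap}_X(\tau)\,\frac{d\tau}{\tau}=\operatorname{tr}X+\operatorname{tr}h(X).\tag{2}$$

Let $p_1\ge p_2\ge\cdots$ be a probability vector with entropy $H$, and let $J=\sum_ip_i\ln i$. Then
$$1-p_1\le H,\qquad J\le H\le J+1+\ln(1+H).\tag{3}$$
The first two inequalities follow from $H\ge-\ln p_1$ and $p_i\le1/i$. The last is the bound for one-to-one codes [1]. To prove it, compare $p$ with the distribution proportional to $i^{-1-\beta}$. This gives $H\le(1+\beta)J+\ln(1+1/\beta)$, and we take $\beta=1/H$.

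### 2.1 Algorithm

*Updates.* Choose $g$ uniformly from $\{-1,1\}^N$ and set $x=g$. When a vector $a$ arrives, set
$$x\leftarrow x-\frac{2\langle a,x\rangle}{\tau+\|a\|^2}\,a .$$

*Estimator.* At the end of the stream, return $\hat Z(\tau)=\frac\tau2\langle g,g-x\rangle$. Let $Z(\tau)=\mathsf E[\hat Z(\tau)]$.

For a stream of items with frequencies $f_i$ and for $\tau\ge1$, we have $Z(\tau)=\frac\tau2\sum_i\big(1-(\frac{\tau-1}{\tau+1})^{f_i}\big)$. This is $\tau/2$ times the expected number of distinct items among arrivals sampled at rate $2/(\tau+1)$. The sketch thus imitates one level of a sampling hierarchy without reference to a basis.

### 2.2 Analysis

The update is a relaxed Kaczmarz step. Lemma 1 is the classical identification of a Kaczmarz sweep with a Gauss–Seidel sweep [5]. Let $L$ be the $n\times n$ lower triangular matrix with $L_{tt}=\|a_t\|^2$ and $L_{ts}=2\langle a_t,a_s\rangle$ for $s<t$, so that $L+L^\top=2AA^\top$. Put
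$$R=(I+L/\tau)^{-1},\qquad M=A^\top RA .$$

**Lemma 1.** *$\hat Z(\tau)=g^\top Mg$ and $\|M\|\le\tau$.*

*Proof.* Let $x_t$ be the state after $t$ updates, and let $y_t=\tau\langle a_t,x_{t-1}\rangle/(\tau+\|a_t\|^2)$. Then $x_t=g-\frac2\tau\sum_{s\le t}y_sa_s$. Substituting this into the definition of $y_t$ gives $(I+L/\tau)y=Ag$. Hence $x_n=Wg$, where $W=I-\frac2\tau M$, which proves the first claim. The matrix $W$ is the product of the matrices $I-2a_ta_t^\top/(\tau+\|a_t\|^2)$, each of norm at most 1. Therefore $\|M\|=\frac\tau2\|I-W\|\le\tau$. □

The factors of $W$ do not commute, and $Z(\tau)$ depends on the order of the stream. The key observation is that it lies between two quantities that do not.

**Lemma 2.** *For every stream of real vectors and every $\tau>0$,*
$$m^{res}(\lceil m/\tau\rceil)\le Z(\tau)\le\mathrm{cap}_\Sigma(\tau).$$

*Proof.* By Lemma 1, $Z(\tau)=\operatorname{tr}M$. For any $u$ and $v=Ru$,
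$$\langle u,Ru\rangle=\|v\|^2+\|A^\top v\|^2/\tau\ge\|Ru\|^2 .$$
Hence $\|R\|\le1$ and $0\le\langle u,Ru\rangle\le\|u\|^2$.

Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $\Sigma$. Then $\langle e_i,Me_i\rangle\le\|Ae_i\|^2=\lambda_i$. Also $\langle e_i,Me_i\rangle\le\tau$, by Lemma 1. Summing over $i$ gives the upper bound.

For the lower bound, let $Q=I-(R+R^\top)/2$, so that $0\preceq Q\preceq I$. Since $L$ is triangular, the diagonal of $R$ is explicit, and
$$\operatorname{tr}Q=\sum_t\frac{\|a_t\|^2}{\tau+\|a_t\|^2}\le\frac m\tau .$$
Thus $\operatorname{tr}(AA^\top Q)$ is a combination of the eigenvalues of $AA^\top$ with weights in $[0,1]$ of total at most $m/\tau$. It is at most $\sum_{i\le\lceil m/\tau\rceil}\lambda_i$. Finally, $Z(\tau)=\operatorname{tr}(AA^\top R)=m-\operatorname{tr}(AA^\top Q)$. □

**Lemma 3.** $\mathsf{Var}[\hat Z(\tau)]\le2\tau m$.

*Proof.* As for any trace estimator of this form [13], the variance is $\sum_{i<j}(M_{ij}+M_{ji})^2\le2\|M\|_F^2$. The singular values of $M$ are at most $\tau$, and their sum is at most $\|A\|_F^2\|R\|\le m$. □

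Every update is a contraction, so rounding errors add up without amplification. Hence $O(\log N)$ bits per coordinate suffice for any inverse polynomial accuracy.

### 2.3 Reducing the dimension

To use less than $N$ space, we first replace each vector $a$ by $Sa$. Here $S$ is a $d\times N$ matrix with random entries $\pm d^{-1/2}$. Quantities of the projected stream carry a tilde. The next lemma is the projection-cost preservation property of [9]. We include its proof to account for the random bits.

**Lemma 4.** *Let $1\le K\le N$ and $0<\epsilon<1$. Let $d=CK\epsilon^{-2}\log N$, and let the entries of $S$ be $C(K+\log N)$-wise independent, for a large constant $C$. With probability at least $9/10$,*
$$|\tilde m^{res}(j)-m^{res}(j)|\le\epsilon\,m^{res}(j)\qquad\text{for all }0\le j\le K .$$

*Proof.* For a unit vector $u$ and even $p\le d$, Bernstein's inequality bounds the $L^p$ norm of $\|Su\|^2-1$ by $O(\sqrt{p/d})$. This moment is unchanged under $2p$-wise independence. Let $F_{ii'}=\langle Se_i,Se_{i'}\rangle-\langle e_i,e_{i'}\rangle$, where the $e_i$ are the eigenvectors of $\Sigma$, and put $\epsilon'=\epsilon/5$.

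Apply the moment bound with $p=\Theta(K+\log N)$ to a $\frac14$-net of the unit sphere of the span of $e_1,\dots,e_K$. Apply it also with $p=\Theta(\log N)$ to the vectors $e_i$ and $(e_i\pm e_{i'})/\sqrt2$. With probability at least $9/10$, the leading $K\times K$ block of $F$ has norm at most $\epsilon'$, and every entry of $F$ has absolute value at most $\epsilon'/\sqrt K$.

Let $\Lambda=\operatorname{diag}(\lambda_i)$. The projected stream has the same non-zero eigenvalues as $\Lambda+\Lambda^{1/2}F\Lambda^{1/2}$. Fix $j\le K$ and a projection $Y$ of rank $N-j$, and let $v=\operatorname{tr}Y\Lambda\ge m^{res}(j)$. Write $\Lambda^{1/2}=\Theta_1+\Theta_2$, where $\Theta_1$ contains the first $j$ diagonal entries. Then
$$\begin{aligned}
|\operatorname{tr}Y\Theta_1F\Theta_1|&\le\epsilon'v,\\
|\operatorname{tr}Y\Theta_1F\Theta_2|&\le\|Y\Theta_1\|_F\big(j\epsilon'^2m^{res}(j)/K\big)^{1/2}\le\epsilon'v,\\
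|\operatorname{tr}Y\Theta_2F\Theta_2|&\le|\operatorname{tr}\Theta_2F\Theta_2|+\sqrt j\,\|\Theta_2F\Theta_2\|_F\le2\epsilon'v .
\end{aligned}$$
So $|\operatorname{tr}Y\Lambda^{1/2}F\Lambda^{1/2}|\le\epsilon v$. Minimizing over $Y$ proves the lemma. □

The seed for $S$ takes $O((K+\log N)\log(Nd))$ bits. The vector $Sa$ is accumulated as the coordinates of $a$ arrive, so $a$ is never stored.

*Proof (of Theorem 3).* Let $\epsilon'=\epsilon/4$ and $K=\lceil2k/\epsilon'\rceil$. If $K\le N$, project the stream using Lemma 4 with accuracy $\epsilon'$. Otherwise leave it as it is. Keep $O(1/\epsilon)$ independent sketches for each power of two in a polynomially bounded range. At the end, average those whose threshold lies in $(\epsilon'\tilde m/(2k),\ \epsilon'\tilde m/k]$.

By Lemma 2 and (1), the expectation lies between $\tilde m^{res}(K)$ and $\tilde m^{res}(k)+\epsilon'\tilde m$. By Lemma 3, the deviation is at most $\epsilon'\tilde m$ with probability at least $9/10$. The total error is at most $\epsilon'm+2\epsilon'\tilde m<\epsilon m$. We store $O(\epsilon^{-1}\log N)$ vectors of dimension $O(k\epsilon^{-3}\log N)$. □

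## 3 Estimating Entropy

As in [4], we use geometrically decreasing thresholds. Keep an independent sketch for each power of two between $1/N$ and the largest possible mass, and keep $m$ exactly. Return
$$\hat H=\frac{\ln2}{m}\sum_{\tau:\ m/N\le\tau\le m}\hat Z(\tau),$$
where $\tau$ ranges over powers of two.

*Proof (of Theorem 2).* There are $O(\log N)$ sketches, which gives the space and time bounds. For the error, rescale so that $m=1$.

An eigenvalue $\lambda$ contributes at most $\lambda(\log_2(1/\lambda)+3)$ to $\sum_\tau\mathrm{cap}_\Sigma(\tau)$. By Lemma 2, $\mathsf E[\hat H]\le H+3\ln2$.

For $i\ge2$, the eigenvalue $\lambda_i$ is counted in $m^{res}(\lceil1/\tau\rceil)$ whenever $\tau\ge1/(i-1)$. There are at least $\lfloor\log_2(i-1)\rfloor\ge\log_2i-1$ such thresholds. By Lemma 2 and (3),
$$\mathsf E[\hat H]\ge J-\ln2\ge H-\ln(1+H)-1-\ln2 .$$

By Lemma 3, $\mathsf{Var}[\hat H]\le(\ln2)^2\sum_\tau2\tau<2$. By Chebyshev's inequality, $\hat H$ is within $4.5$ of its mean with probability at least $9/10$. □

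The proof applies to real vectors as well, provided that the thresholds cover $[m/N,m]$.

*Removing the heavy directions.* An additive estimate is of no use when $H$ is small. We therefore pass the stream through Frequent Directions [19] and apply Theorem 2 to the part that this algorithm discards.

Keep a positive semidefinite matrix $B$ of rank less than $\ell$ in factored form, initially zero. When $a$ arrives, let $u_1,\dots,u_\ell$ be top orthonormal eigenvectors of $B+aa^\top$, and let $\xi$ be its $\ell$-th eigenvalue. Set $B\leftarrow B+aa^\top-\xi\sum_iu_iu_i^\top$, and *emit* the vectors $\sqrt\xi\,u_1,\dots,\sqrt\xi\,u_\ell$. Let $E$ be the sum of the outer products of all emitted vectors, and let $\Delta$ be the sum of all the values $\xi$. Then
$$\Sigma=B+E,\qquad\operatorname{tr}E=\ell\Delta,\qquad\|E\|\le\Delta.\tag{4}$$
In particular, if $E\neq0$, the emitted stream has entropy at least $\ln\ell$.

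**Lemma 5.** *Let $0<\epsilon\le1/5$ and $\ell\ge\epsilon^{-1/\epsilon}$. Rescale so that $m=1$, and put $\Psi=\operatorname{tr}h(B)+\operatorname{tr}h(E)$. Then $(1-4\epsilon)\Psi\le H\le\Psi$.*

*Proof.* We may assume $\Delta>0$. Let $\mu=\operatorname{tr}E$, $w=1-\lambda_1$ and $\Gamma=\mathrm{cap}_B+\mathrm{cap}_E-\mathrm{cap}_\Sigma$. By (2), $\Psi-H=\int_0^1\Gamma(\tau)\,d\tau/\tau$. In (1) for $\Sigma$, we may project on the sum of the optimal subspaces for $B$ and $E$. This shows $\Gamma\ge0$.

Since $\Sigma\succeq E$, we have $\Gamma(\tau)\le\mathrm{cap}_B(\tau)\le\ell\tau$. Next, let $\Pi$ be the optimal projection for $\Sigma$. Its rank is at most $1+w/\tau$. Using $\Pi$ in (1) for $B$, together with $\mathrm{cap}_E\le\mu$, gives
$$\Gamma(\tau)\le\operatorname{tr}\Pi E\le\min(\mu,\ \Delta+\Delta w/\tau).$$
Apply these three bounds on $[0,\Delta]$, $[\Delta,\Delta/\epsilon]$ and $[\Delta/\epsilon,1]$ respectively. We obtain
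$$\Psi-H\le\mu\big(1+\ln(1/\epsilon)\big)+\Delta\ln(1/\Delta)+\epsilon w .$$
By (4), $\Psi\ge\mu\ln(1/\Delta)\ge\mu\ln\ell$. By (3), $\Psi\ge H\ge w$. The three terms are therefore at most $2\epsilon\Psi$, $\Psi/\ell$ and $\epsilon\Psi$. □

It remains to see how much entropy is lost in the projection. For a non-increasing probability vector $p$, write $\mathrm{res}_p(j)=\sum_{i>j}p_i$.

**Lemma 6.** *Let $0<\epsilon\le1/2$ and $3\le K\le N'$. Let $p$ and $\tilde p$ be non-increasing probability vectors whose residuals are within a factor $1+\epsilon$ of each other for $1\le j\le K$. If $p$ has at most $N'$ non-zero entries, then*
$$H(p)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\ln(2N'/\epsilon)}{\ln K-1}\cdot H(\tilde p).$$

*Proof.* Let $w=\mathrm{res}_p(1)$. We may assume $w>0$. Define
$$\kappa(\tau)=\sum_i\min(p_i,\tau)-\tau=\min_{j\ge0}\big(\mathrm{res}_p(j)+(j-1)\tau\big),$$
and define $\tilde\kappa$ likewise. Both are concave and non-negative on $[0,1]$, and they vanish at 1. By (2), $H(p)=\int_0^1\kappa(\tau)\,d\tau/\tau$.

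Let $\theta=\mathrm{res}_{\tilde p}(1)/K$, so that $\theta\le\min(1,2w)/K$. For $\tau\ge\theta$ we have $\tilde p_{K+1}\le\tau$. The minimum defining $\tilde\kappa(\tau)$ is then attained at some $j\le K$, and so $\kappa(\tau)\le(1+\epsilon)\tilde\kappa(\tau)$. Hence
$$V:=\int_\theta^1\kappa(\tau)\,\frac{d\tau}\tau\le(1+\epsilon)H(\tilde p).$$

Let $\mu$ be the maximum of $\kappa$ on $[0,\theta]$. By concavity, $\kappa(\tau)\ge(1-\tau)\mu$ on $[\theta,1]$, so $V\ge\mu(\ln K-1)$. On $[0,\theta]$, use $\kappa(\tau)\le N'\tau$ below $\epsilon w/N'$ and $\kappa(\tau)\le\mu$ above it. This gives
$$H(p)\le V+\epsilon w+\mu\ln\frac{2N'}{\epsilon K}\le\epsilon H(p)+\frac{\ln(2N'/\epsilon)}{\ln K-1}\,V .\qquad\square$$

The upper bound now follows.

*Proof (of Theorem 1(a)).* Choose $1<\beta<\alpha$ with $1/\beta<1/\alpha+\delta$, and a small constant $\epsilon$. Project the stream using Lemma 4 with $K=\lceil N^{1/\beta}\rceil$, so that $d=O(K\log N)$. The normalized residuals are preserved up to a factor $1+O(\epsilon)$. Apply Lemma 6 in both directions, with $N'=d$ and with $N'=N$. For large $N$,
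$$\tilde H\le(1+O(\epsilon))H\qquad\text{and}\qquad H\le(1+O(\epsilon))\beta\tilde H .$$

Run Frequent Directions on the projected stream with $\ell=\lceil\epsilon^{-1/\epsilon}\rceil$. Run the algorithm of Theorem 2 on the emitted stream. The entropy $H_E$ of that stream is at least $\ln\ell\ge\frac1\epsilon\ln\frac1\epsilon$, so the error $\ln(1+H_E)+7$ is $O(\epsilon)H_E$.

After normalization, $\operatorname{tr}h(E)=\mu H_E+h(\mu)$, where $\mu=\operatorname{tr}E$ is known. The term $\operatorname{tr}h(B)$ is computed directly. By Lemma 5, we obtain $\tilde H$ up to a factor $1\pm O(\epsilon)$. Scaling the result by $1-O(\epsilon)$ gives an $\alpha$-approximation when $\epsilon$ is small enough. The failure probability is at most $1/5$. We store $O(\ell+\log N)$ vectors of dimension $d$ and the seed for $S$, for a total of $O(K\log^3N)$ bits.

We used $O(\log N)$ bits per number, which is justified as follows. Rounding errors in Frequent Directions accumulate additively in (4), and $h$ is Hölder continuous. So their effect on the output can be made $N^{-C}$ for any constant $C$. For the same reason, $E$ may be ignored when its trace is below a suitable inverse polynomial, and $O(\log N)$ thresholds suffice.

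Such errors are negligible. The projected stream is integral after scaling by $\sqrt d$. An integral stream of rank at least 2 satisfies $m\cdot m^{res}(1)\ge\sum_{i<j}\lambda_i\lambda_j\ge1$. By (3), its entropy is at least $m^{-2}$. Outputs below $m^{-2}/4$ are replaced by 0. □

*Streams with deletions.* Unlike the sketch of [4], the filter sketch is not linear, and our algorithms do not handle deletions. The lower bound below applies to such streams too, but we do not claim that it is tight for them.

## 4 The Lower Bound

We show that it is hard to distinguish streams concentrated in $N^{1/\alpha}$ dimensions from streams spread over nearly all dimensions. Only the memory kept between consecutive vectors is charged, and random bits are free.

**Theorem 4.** *Fix $\alpha>1$, $0<\delta<1/\alpha$ and $0<\zeta<1/2$, and let $N$ be large. Consider streams of at most $N$ vectors with integer entries bounded by $N^3$. Suppose that an algorithm with $P$ passes and $s$ bits, with probability at least $2/3$, accepts when $m^{res}(\lfloor N^{1/\alpha}\rfloor)\le\zeta m$ and rejects when $m^{res}(\lfloor N^{1-\delta}\rfloor)\ge(1-\zeta)m$. Then $Ps\ge N^{1/\alpha-\delta}$.*

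The hard stream is generated on a tree of constant depth. The children of a node share many weak hidden directions, which together carry almost all their mass. We replace these, one at a time, by a few strong directions of small total mass. The children are then independent outside small subspaces, and the argument can be repeated one level down. Moment matching of this kind is used for distributions in [21] and for matrices in [18, 23]. The level-by-level analysis of large sets in Lemma 8 follows the approach of [15].

### 4.1 One hidden direction

A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. Consider $T$ players, where player $l$ holds $X_l\in\mathbb R^{b\times N}$. For $0\le u\le1$, let $\mathcal D_u$ be the distribution
$$X_l=\sqrt u\,h_lg^\top+(I-u\,h_lh_l^\top)^{1/2}G_l,\qquad1\le l\le T.\tag{5}$$
Here $g\in\mathbb R^N$ and the $G_l$ are Gaussian. Each $h_l$ is drawn from $\mathcal N(0,I_b/(4b))$ and is replaced by 0 if its norm exceeds 1. All these choices are independent. For every value of $h_l$ the matrix $X_l$ is Gaussian, so no player alone learns anything about $u$.

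A *$c$-bit protocol* partitions the inputs into at most $2^c$ measurable product sets, called rectangles, and accepts on some of them. We also allow mixtures of such protocols.

*Level $k$* of a Gaussian $L^2$ space is the span of the Hermite polynomials of total degree $k$. We use two standard facts about a function $\chi$ of level $k$ [14]:

- Mehler's formula: $\mathsf E\,\chi(\varrho y+\sqrt{1-\varrho^2}\,z)=\varrho^k\chi(y)$ for Gaussian $z$.
- Hypercontractivity: $\|\chi\|_p\le(p-1)^{k/2}\|\chi\|_2$ for $p\ge2$.

For a function $\chi$ on $\mathbb R^N$, define $\bar\chi(X)=\mathsf E_v\,\chi(X^\top v)$, where $v$ is a uniform unit vector in $\mathbb R^b$.

**Lemma 7.** *Let $\chi$ have even level $k\ge2$ and $\|\chi\|_2=1$. Then $\bar\chi$ has level $k$, and $\|\bar\chi\|_2^2=\mathsf E\langle v,v'\rangle^k$ for independent uniform unit vectors $v,v'$. For even $p\ge2$ with $kp\le b$,*
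$$\|\bar\chi\|_p\le(C_0kp/b)^{k/4},$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* See Appendix A. □

**Lemma 8.** *Fix $q\ge2$. Let $T$ be large in terms of $q$, and let $c$ be even with $T\le c\le b/T^7$. For every $c$-bit protocol there is a polynomial in $u$, of degree at most $q$ and with no linear term, that is within $T^{-q}$ of the acceptance probability on $\mathcal D_u$ for all $u\in[0,1]$.*

*Proof.* The polynomials below have bounded coefficients and can be averaged, so we may assume that the protocol is deterministic. Let $\nu$ denote Gaussian measure. Consider a rectangle $\mathcal R=\mathcal A_1\times\dots\times\mathcal A_T$ with $\nu(\mathcal R)\ge4^{-c}$. Put $F_l=\mathbf 1_{\mathcal A_l}/\nu(\mathcal A_l)$ and $f_l(g)=\mathsf E[F_l(X_l)\mid g]$. The players are independent given $g$, so
$$\mathcal D_u(\mathcal R)=\nu(\mathcal R)\,\mathsf E\prod_lf_l(g).$$

Given $X_l$ and $h_l$, the vector $g$ has law $\mathcal N(\sqrt u\,X_l^\top h_l,\ (1-u\|h_l\|^2)I)$. By Mehler's formula, for $\chi$ of level $k$,
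$$\langle f_l,\chi\rangle=u^{k/2}\cdot\mathsf E\|h_l\|^k\cdot\langle F_l,\bar\chi\rangle.\tag{6}$$
Thus the level-$k$ part of $f_l$ is $u^{k/2}f_{l,k}$, where $f_{l,k}$ does not depend on $u$. We have $f_{l,0}=1$. For odd $k$ we have $\bar\chi=0$, and so $f_{l,k}=0$.

Let $\sigma=(768\,C_0c/b)^{1/4}$. For large $T$, $\sigma^2\le1/(4T^3)$. For even $k$ with $2\le k\le c$, let $p$ be the least even integer that is at least $c/k$, so that $kp\le3c$. By (6), Hölder's inequality and Lemma 7,
$$\|f_{l,k}\|_2\le\nu(\mathcal A_l)^{-1/p}(3C_0c/b)^{k/4}\le\sigma^k .$$
Let $t_l=\sum_{k\le c}u^{k/2}f_{l,k}$, a polynomial in $u$. Applying (6) and the $L^2$ identity of Lemma 7 to all levels above $c$ gives
$$\|f_l-t_l\|_2^2\le\|F_l\|_2^2\ \mathsf E\langle v,v'\rangle^c\le4^c(c/b)^{c/2}\le\sigma^{2c}.$$

By hypercontractivity, for every complex $u$ with $|u|\le T$,
$$\|t_l\|_{2T}\le1+\sum_{j\ge1}(2T^2\sigma^2)^j\le1+1/T .$$
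So every product of distinct $t_l$ has $L^2$ norm at most $e$. Every product of distinct $f_l$ is at most $1/\nu(\mathcal R)\le4^c$ pointwise. Replacing the $f_l$ by the $t_l$ one at a time gives, for $u\in[0,1]$,
$$\Big|\frac{\mathcal D_u(\mathcal R)}{\nu(\mathcal R)}-\mathsf E\prod_lt_l\Big|\le eT(4\sigma)^c\le2^{-c}.\tag{7}$$
The polynomial $\mathsf E\prod_lt_l$ is bounded by $e$ on the disc $|u|\le T$. By Cauchy's estimate, its $j$-th coefficient is at most $eT^{-j}$ in absolute value. Its linear coefficient is $\sum_l\mathsf E f_{l,2}=0$.

In particular, (7) gives $\mathcal D_u(\mathcal R)\le3\nu(\mathcal R)$. A rectangle of measure less than $4^{-c}$ is contained in one of measure exactly $4^{-c}$. Hence all such rectangles of the protocol together have probability at most $3\cdot2^{-c}$ under $\mathcal D_u$.

Now sum (7), with weights $\nu(\mathcal R)$, over the remaining accepting rectangles, and discard the terms of degree above $q$. The total error is at most $4\cdot2^{-c}+2eT^{-q-1}\le T^{-q}$. □

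The first moment of $u$ is thus invisible to the protocol, although it governs the shared mass. The next lemma exploits this.

**Lemma 9.** *For each $q\ge2$ there is a constant $C_q$ with the following property. For every sufficiently small $\eta>0$, there are random variables $U,U'\in[0,1]$ with equal moments of orders $2,\dots,q$, such that $U>0$, $\Pr\{U\ne\eta\}\le C_q\eta^2$ and $\Pr\{U'\ne0\}\le C_q\eta^2$.*

*Proof.* Solve the Vandermonde system $\sum_{i=1}^{q-1}c_i(i/q)^j=\eta^j$ for $2\le j\le q$. The solution has $\sum_i|c_i|\le C_q\eta^2$. Write $c_i=c_i^+-c_i^-$ for its positive and negative parts, and let $\pi=1/(1+\sum_ic_i^-)$. Let $U=\eta$ with probability $\pi$, and $U=i/q$ with probability $\pi c_i^-$. Let $U'=i/q$ with probability $\pi c_i^+$, and $U'=0$ otherwise. □

### 4.2 The hard stream

*Parameters.* Let
$$D=\lceil10/\delta\rceil,\qquad T=\lfloor N^{(1-1/\alpha)/D}\rfloor,\qquad\gamma=\zeta/(400D).$$
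Choose a constant $q$ with $T^q\ge N^3$. Then choose an integer constant $C_*$ that is large in terms of $q$ and $\gamma$. Define $\beta_D=1$ and $\beta_j=C_*\beta_{j+1}^2$ for $j<D$, and put
$$b=\lfloor N^{1/\alpha}/\beta_0\rfloor,\qquad b_j=\beta_jb,\qquad r=\lfloor\gamma b\rfloor,\qquad c=2T\lceil N^{1/\alpha-\delta}\rceil .$$
Since $T^8\le N^{0.8\delta}$, we have $T\le c\le b/T^7$ for large $N$.

*The tree.* Take the complete $T$-ary tree of depth $D$. A node at depth $j$ holds a $b_j\times N$ matrix, and the matrix at the root is Gaussian. A node at depth $j<D$ with matrix $X$ generates its children as follows. Let
$$\eta=\frac{4(1-4\gamma)}{\gamma}\cdot\frac{b_{j+1}}{b_j}\le\frac{4}{\gamma C_*},$$
and let $U,U'$ be given by Lemma 9. The node has $\lceil(1+\gamma)b_j\rceil$ *slots*. Slot $i$ has a weight $u_i$ and a direction $g_i\in\mathbb R^N$.

1. The first $jr$ slots have weight $\eta$. The other weights are independent copies of $U$.
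2. The rows of $X$ become, in order, the directions of the first $b_j$ slots of weight $\eta$. All other slots receive fresh Gaussian directions.
3. For each child $l$, draw independent $h_{il}\sim\mathcal N(0,I/(4b_{j+1}))$ in $\mathbb R^{b_{j+1}}$ and a Gaussian matrix $G_l$. Set
$$S_l=\gamma\sum_iu_ih_{il}h_{il}^\top,\qquad X_l=\sum_i\sqrt{\gamma u_i}\,h_{il}g_i^\top+(I-S_l)^{1/2}G_l.\tag{8}$$

The stream lists the rows of the leaves from left to right. It has $n=T^Db$ vectors, where $n\le N$ and $n=\Theta(N)$.

*Regular outcomes.* Call a node *regular* if at most $r$ of its weights lie outside $\{0,\eta\}$, all $\|h_{il}\|\le1$, and all $S_l\preceq(1-\gamma)I$. Steps 2 and 3 are well defined at a regular node. At other nodes we complete the definition arbitrarily.

A node is regular with probability $1-e^{-\Omega(b)}$, even if some of its random weights are drawn from $U'$ in place of $U$. Indeed, the expected number of weights outside $\{0,\eta\}$ is at most
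$$2b_jC_q\eta^2\le32\,C_qb/(\gamma^2C_*)\le r/2,$$
and Chernoff's bound applies.

For the other conditions, recall that the singular values of an $x\times y$ Gaussian matrix with $x\ge y$ lie within $\sqrt y+t$ of $\sqrt x$, except with probability $2e^{-t^2/2}$ [22, Corollary 5.35]. This gives $\|h_{il}\|\le1$. It also bounds the contribution to $S_l$ of the slots of weight $\eta$ by $(1-4\gamma)(1+2\gamma)\le1-2\gamma$ in norm, because $b_{j+1}/b_j\le1/C_*$. Finally, it bounds the contribution of the at most $r$ other non-zero slots by $\gamma$.

**Lemma 10.** *The stream has mass $(1\pm o(1))nN$ with probability $1-o(1)$. It has $m^{res}(b_0)\le\zeta nN/4$ with probability at least $0.95-o(1)$.*

*Proof.* For each edge of the tree, let $\Theta$ be the $b_{j+1}\times b_j$ matrix whose columns are the vectors $\sqrt{\gamma\eta}\,h_{il}$ of the slots that received rows of the parent. By the singular value bound, $\Theta\Theta^\top\succeq(1-5\gamma)I$ with probability $1-e^{-\Omega(b)}$. Condition on all weights and all $h_{il}$, and assume that these events hold and that all nodes are regular.

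By (8) and induction, the matrix at every node is Gaussian. This gives the first claim, by a union bound over the leaves.

The matrix at a leaf $v$ is $M_vX_0+Y_v$. Here $X_0$ is the matrix at the root, $M_v$ is the product of the matrices $\Theta$ along the path to $v$, and $Y_v$ is centered and independent of $X_0$. Since $M_vM_v^\top\succeq(1-5\gamma)^DI$,
$$\mathsf E\|Y_v\|_F^2=N(b-\|M_v\|_F^2)\le5\gamma DbN .$$
The rows of all the matrices $M_vX_0$ lie in the row space of $X_0$, which has dimension at most $b_0$. So $m^{res}(b_0)\le\sum_v\|Y_v\|_F^2$, whose expectation is at most $\zeta nN/80$. Markov's inequality completes the proof. □

### 4.3 Analysis

Call a random matrix *$k$-pinned* if it has the form $X^0+\Pi G$, where $G$ is Gaussian, $\Pi$ is a fixed orthogonal projection with kernel of dimension at most $k$, and $X^0$ is fixed with $\Pi X^0=0$.

**Lemma 11.** *Suppose that the matrix $X$ at a node of depth $j<D$ is $jr$-pinned. Then there is a mixture of $T$-tuples of independent $(j+1)r$-pinned matrices that no $c$-bit protocol distinguishes from the children $(X_1,\dots,X_T)$ with advantage more than $5/N^2$.*

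*Proof.* The slots that receive the rows of $X$ enter (8) only through $\Theta X$ and $\Theta\Theta^\top$, with $\Theta$ as in Lemma 10. The law of $\Theta$ is invariant under multiplication on the right by an orthogonal matrix. Hence, apart from irregular outcomes, the law of the children is unchanged if $X$ is replaced by $OX$ for a fixed orthogonal $O$.

Choose $O$ to map the kernel of $\Pi$ into the span of the first $jr$ coordinates. The remaining rows of $OX$ are then Gaussian and independent of the first $jr$ rows. The first $jr$ rows go to the slots of fixed weight. Therefore the directions $g_i$ for $i>jr$ are independent Gaussian vectors, independent also of all the weights and of the first $jr$ directions.

Now change the law of $u_i$ from $U$ to $U'$, for one slot $i>jr$ at a time. Let $S_l^-$ be $S_l$ without its $i$-th term. On regular outcomes, splitting the noise in (8) into two independent parts shows that the children are distributed as
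$$\begin{aligned}
X_l={}&\sqrt\gamma\,\Big[\sqrt{u_i}\,h_{il}g_i^\top+(I-u_ih_{il}h_{il}^\top)^{1/2}G_l'\Big]\\
&+\Big[\sum_{i'\ne i}\sqrt{\gamma u_{i'}}\,h_{i'l}g_{i'}^\top+\big((1-\gamma)I-S_l^-\big)^{1/2}G_l''\Big].
\end{aligned}$$
The first brackets have law $\mathcal D_{u_i}$, with $b_{j+1}$ in place of $b$. The second brackets are independent of the first brackets and of $u_i$, so they can be treated as public randomness. By Lemmas 8 and 9, the change alters the acceptance probability by at most $2T^{-q}+e^{-\Omega(b)}$. There are at most $2N$ slots.

After all the changes, a regular node has at most $jr+r$ non-zero weights. Let $V_l$ be the span of the corresponding vectors $h_{il}$. The matrix $(I-S_l)^{1/2}$ is the identity on $V_l^\perp$. Condition on all weights, directions and vectors $h_{il}$, and on the component of each $G_l$ in $V_l$. The children are then independent and $(j+1)r$-pinned. On irregular outcomes, substitute independent Gaussian matrices. The total error is at most $4/N^2+e^{-\Omega(b)}\le5/N^2$. □

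*Proof (of Theorem 4).* We feed the algorithm the stream of Section 4.2, multiplied by $N$ and rounded to integers. On inputs outside its range, it may move to an arbitrary state. Since $\sqrt{m^{res}(k)}$ is 1-Lipschitz in the Frobenius norm, rounding changes it by at most $\sqrt{nN}/N$ in the original scale. This is negligible below. Suppose that $Ps<N^{1/\alpha-\delta}$.

We modify the distribution node by node, starting from the root. The invariant is as follows. The distribution is a mixture, and in each component the matrices on the current frontier are independent. A frontier matrix at depth $j$ is $jr$-pinned, and the stream below it is generated by the original rule. Initially the frontier is the root, which is 0-pinned.

To advance the frontier at a node, fix a component of the mixture and the streams below the other frontier nodes. The algorithm becomes a protocol for the $T$ children. Each player generates the stream below its own matrix, runs the algorithm on it, and announces the resulting state, once per pass. This takes $PTs\le c$ bits. By Lemma 11, we can replace the children and restore the invariant while changing the acceptance probability by at most $5/N^2$.

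There are at most $N$ internal nodes, so the total change is at most $5/N$. The final distribution does not depend on the algorithm. The same conclusion therefore holds for the $O(\log N)$-bit algorithm that compares the mass with a threshold. By Lemma 10, the final stream has mass at most $(1+\zeta/4)nN$ with probability $1-o(1)$. In particular, the rounded entries of both streams are bounded by $N^3$ with probability $1-o(1)$.

In each component of the final distribution, the leaves are independent and $Dr$-pinned. After an orthogonal transformation of its rows, the stream therefore contains a Gaussian matrix $A'$ with at least $(1-D\gamma)n$ rows. Deleting rows does not increase any eigenvalue, and $\|A'\|^2\le9N$ with probability $1-o(1)$. Since $n=\Theta(N)$, with probability $1-o(1)$ we have
$$m^{res}(\lfloor N^{1-\delta}\rfloor)\ge\|A'\|_F^2-9N^{2-\delta}\ge(1-\zeta/4)nN\ge(1-\zeta/2)m .$$

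So the algorithm accepts the final stream with probability at most $1/3+o(1)$. By Lemma 10 and $b_0\le N^{1/\alpha}$, it accepts the original stream with probability at least $0.95\cdot\frac23-o(1)$. This is a contradiction. □

*Proof (of Theorem 1(b)).* Choose $\alpha'>\alpha$ close to $\alpha$, and then small $\delta',\zeta>0$, such that
$$1/\alpha'-\delta'\ge1/\alpha-\delta\qquad\text{and}\qquad(1-\zeta)(1-\delta')>\alpha\,(1/\alpha'+\zeta).$$
If $m^{res}(\lfloor N^{1/\alpha'}\rfloor)\le\zeta m$, then $H\le\ln2+(1/\alpha'+\zeta)\ln N$. If $m^{res}(\lfloor N^{1-\delta'}\rfloor)\ge(1-\zeta)m$, then $H\ge(1-\zeta)(1-\delta')\ln N$ by (3). For large $N$, an $\alpha$-approximation separates these two cases. Now apply Theorem 4 with $\alpha'$, $\delta'$ and $\zeta$. □

## A Proof of Lemma 7

*Proof.* For a unit vector $v$, the coordinates of $X^\top v$ are orthonormal linear forms in $X$. Hence $\chi(X^\top v)$ has level $k$, and so does its average $\bar\chi$. The Gaussian vectors $X^\top v$ and $X^\top v'$ have correlation $\langle v,v'\rangle$ in each coordinate. Mehler's formula then gives the $L^2$ identity.

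Let $v_1,\dots,v_p$ be independent uniform unit vectors, and let $\Gamma$ be their Gram matrix with the diagonal set to zero. Then
$$\mathsf E\,\bar\chi^p=\mathsf E_{v_1,\dots,v_p}\,\mathsf E_X\prod_{i=1}^p\chi(X^\top v_i).$$
Write $\chi$ as the Wick polynomial of a symmetric $k$-tensor. This tensor has Hilbert–Schmidt norm $(k!)^{-1/2}$.

Give each of $p$ vertices $k$ half-edges. Let $\mathcal M$ be the set of perfect matchings of the half-edges in which no pair lies at a single vertex. The diagram formula [14] states that
$$\mathsf E_X\prod_i\chi(X^\top v_i)=\sum_{\pi\in\mathcal M}\omega_\pi\prod_{\{i,j\}\in\pi}\Gamma_{ij},$$
where $\omega_\pi$ is the contraction of $p$ copies of the tensor along $\pi$. Contracting one vertex at a time and applying the Cauchy–Schwarz inequality gives $|\omega_\pi|\le(k!)^{-p/2}$.

Every product of entries of $\Gamma$ has non-negative expectation. To see this, expand it in coordinates and note that all mixed moments of a uniform unit vector are non-negative. We may therefore replace each $\omega_\pi$ by its upper bound:
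$$\mathsf E\,\bar\chi^p\le(k!)^{-p/2}\,\mathsf E\sum_{\pi\in\mathcal M}\prod_{\{i,j\}\in\pi}\Gamma_{ij}=(k!)^{p/2}\,\mathsf E\Big([z_1^k\cdots z_p^k]\exp\big(\tfrac12z^\top\Gamma z\big)\Big).$$
Here the square brackets extract a coefficient. The equality holds because exactly $(k!)^p/\prod_{i<j}n_{ij}!$ matchings have $n_{ij}$ edges between $i$ and $j$ for all $i<j$, whenever these numbers give every vertex degree $k$.

Apply Cauchy's estimate on the polydisc $|z_i|^2\le k/\|\Gamma\|$, on which $|z^\top\Gamma z|\le kp$. The coefficient is at most $(e\|\Gamma\|/k)^{kp/2}$ in absolute value. Since $k!\le k^k$,
$$\mathsf E\,\bar\chi^p\le\mathsf E\,(e\|\Gamma\|)^{kp/2}.$$

By [22, Theorem 5.58], all singular values of the matrix $(v_1,\dots,v_p)$ lie within $O((\sqrt p+t)/\sqrt b)$ of 1, except with probability $2e^{-t^2}$. Integrating this tail shows that the $L^{p'}$ norm of $\|\Gamma\|$ is $O(\sqrt{p'/b})$ for $p\le p'\le b$. Taking $p'=kp/2$ gives $\mathsf E\,\bar\chi^p\le(C_0kp/b)^{kp/4}$. □
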